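# SHARP RATES FOR COST APPROXIMATION WITH THE CLASSICAL ARMIJO AND WOLFE RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for the sum of a smooth and a convex function test their steps against a substitute for the directional derivative. This paper determines what is lost if the derivative itself is used, as in the classical Armijo and Wolfe rules. We assume that the nonsmooth term is Lipschitz continuous on its closed domain, that the cost approximating mapping is fixed, strongly monotone, and Lipschitz continuous, and, for the Armijo rule, that the acceptance parameter is less than the backtracking factor. The cost approximation algorithm then finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ iterations. With proximal gradient directions, the objective error is $O(t^{-2/3})$ for convex problems and $O(t^{-2})$ for strongly convex ones. All three bounds are independent of the dimension and are best possible among such bounds. We also construct a single finite-dimensional, strongly convex problem on which the unit step iteration converges quadratically, while the error under the Armijo rule, from a suitable starting point, is of exact order $t^{-2}$.

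**Key words.** nondifferentiable optimization, cost approximation, proximal gradient method, step length rules, worst-case complexity

**AMS subject classifications.** 90C30, 90C25, 90C60

## 1. Introduction.

Let $f:\Re^n\mapsto\Re$ have a Lipschitz continuous gradient with modulus $L>0$. Let $u:=u_0+\delta_X$, where $u_0:\Re^n\mapsto\Re$ is convex and Lipschitz continuous with modulus $G$, and $\delta_X$ is the indicator function of a nonempty, closed, and convex set $X$. We study the problem

$$\text{[NDP]}\qquad \min_{x\in\Re^n}T(x):=f(x)+u(x),$$

whose infimum $T^*$ is assumed to be finite.

The *cost approximation* (CA) algorithm of Patriksson [Pat98] obtains a descent direction $d$ from a subproblem in which a monotone mapping stands in for $\nabla f$, and then searches along $d$. In differentiable optimization, the rules of Armijo [Arm66] and Wolfe [Wol69] compare the decrease obtained with the directional derivative

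$$T'(x;d):=\lim_{\lambda\downarrow0}\frac{T(x+\lambda d)-T(x)}{\lambda}.$$

In [Pat98, Sec. 3.2] this test is set aside because $T$ is nondifferentiable, and a modified test, Rule A′, is introduced. The derivative nevertheless exists and is often easy to compute. We ask: *how much slower does the algorithm become if the derivative is kept?*

Table 1 gives the answer, under the assumptions of section 2.3. Here, $\Delta:=T(x^0)-T^*$, and $R$ bounds the distance from $x^0$ to a minimizer. The last two rows concern proximal gradient directions.

TABLE 1. *Leading terms, as $\varepsilon\downarrow0$, of the dimension-free iteration bounds.*

| $f$ | Goal | Rule A′ (known) | Classical rules (sharp) |
|---|---|---|---|
| nonconvex | $\Vert d^t\Vert\le\varepsilon$ | $\Delta/\varepsilon^2$ | $G\Delta/\varepsilon^3$ |
| convex | $T(x^t)-T^*\le\varepsilon$ | $R^2/\varepsilon$ | $GR^2/\varepsilon^{3/2}$ |
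| $\mu$-strongly convex | $T(x^t)-T^*\le\varepsilon$ | $\mu^{-1}\log(1/\varepsilon)$ | $G/(\mu\sqrt\varepsilon)$ |

The lower bounds use an ordinary $\ell_\infty$ penalty function, in a dimension that grows with the number of iterations. The loss of linear convergence also occurs in a dimension that depends only on the line search parameters.

Earlier analyses of line search methods for [NDP] use a multiple of $\|d\|^2$ or a model decrease in the test [FuM81, TsY09, BLPP16, Sal17, LeW19]. Those that establish rates obtain the orders familiar from smooth optimization. The closest result known to us is that of Burke and Engle [BuE18, Thm. 5.1], who study a Wolfe rule in which a model decrease $p_t$ replaces the derivative. They prove that $\sum_t p_t^2/(\|d^t\|+\|d^t\|^2)$ is finite, an estimate of the same cubic order as our first bound. That theorem does not concern the true derivative or address sharpness.

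Lewis and Overton [LeO13] apply the classical conditions to nonsmooth functions, and Asl and Overton [AsO20] show that the gradient method may then converge to a nonstationary point. Their directions are not generated by a subproblem that contains $u$. We are not aware of earlier sharp rates for the classical rules along CA directions.

## 2. The cost approximation algorithm.

**2.1. The subproblem phase.** Let $\Phi:\Re^n\mapsto\Re^n$ be strongly monotone with modulus $m>0$ and Lipschitz continuous with modulus $M$. Given $x\in X$, the subproblem is to find $y$ such that

$$[\mathrm{GE}_\Phi]\qquad \xi:=\Phi(x)-\Phi(y)-\nabla f(x)\in\partial u(y).$$

The mapping $\Phi+\partial u$ is maximal and strongly monotone. Hence $y=[\Phi+\partial u]^{-1}[\Phi-\nabla f](x)$ exists, is unique, and is Lipschitz continuous in $x$ with modulus $(M+L)/m$.

The search direction is $d:=y-x$. Its length measures stationarity, since $\nabla f(y)+\xi\in\nabla f(y)+\partial u(y)$ has norm at most $(M+L)\|d\|$. The algorithm stops if $d=0$.

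The choice $\Phi(x):=x/\gamma$ gives the *proximal gradient direction*. After multiplying $T$ by $\gamma$, we may take $\Phi$ to be the identity $I$. The customary condition $\gamma L<2$ then reads $L<2$.

**2.2. The line search phase.** Define the *slope* $s:=-T'(x;d)$, which is positive when $d\neq0$ (Lemma 3.1). Let $\alpha,\beta\in(0,1)$. The classical sufficient decrease test is

$$T(x+\ell d)-T(x)\le-\alpha\ell s. \tag{1}$$

DEFINITION 2.1 (classical step length rules).

(A) *Let $\ell$ be the largest of $1,\beta,\beta^2,\dots$ that satisfies* (1).

(W) *Given $\theta\in(\alpha,1)$, choose $\ell\in(0,1]$ satisfying* (1) *such that either $\ell=1$ or*

$$T'(x+\ell d;d)\ge-\theta s. \tag{2}$$

Rule A is well defined since (1) holds for all small $\ell$. So is Rule W: if the unit step violates (1), then any minimizer of $T(x+\ell d)+\alpha\ell s$ over $[0,1]$ is interior and satisfies (1) and (2). Rule A′ of [Pat98] is Rule A with $s$ replaced by $[\Phi(y)-\Phi(x)]^{\mathrm T}d$.

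**2.3. Conventions and assumptions.** Starting from $x^0\in X$, the algorithm sets $x^{t+1}:=x^t+\ell_td^t$. The mapping $\Phi$ is the same in every iteration; Example 5.1 shows why. We write $s_t$ for the slope at $x^t$, and $E_t:=T(x^t)-T^*$.

In sections 3 and 4, Rule A is used with $\alpha<\beta$, which covers the usual choices, and we then set $\theta:=\alpha/\beta$. The letter $C$ denotes positive constants that depend only on $\alpha,\beta,\theta,m,M$, and $L$.

Section 3 derives a recursion for the slopes, and section 4 converts it into upper bounds. Section 5 constructs problems on which these bounds are attained.

## 3. Preliminaries.

**3.1. Analysis of the search directions.** Let

$$p:=u(x)-u(y)-\nabla f(x)^{\mathrm T}d,\qquad \phi(\lambda):=(f+u_0)(x+\lambda d),\qquad \lambda_0:=\min\{1,m/L\}.$$

Then $\phi(\lambda)=T(x+\lambda d)$ on $[0,1]$. We denote the right derivative of $\phi$ by $\phi'$.

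LEMMA 3.1 (descent properties).

(a) $m\|d\|^2\le p\le s\le p+2G\|d\|$.

(b) *The function $\phi$ is nonincreasing on $[0,\lambda_0]$, and*

$$\phi(\lambda)\le\phi(0)-\lambda p+\tfrac L2\lambda^2\|d\|^2,\qquad \lambda\in[0,1]. \tag{3}$$

(c) $\|d^0\|^2\le C\Delta$ *and* $s_0\le C(\Delta+G\sqrt\Delta)$.

*Proof.*

(a) Since $u(x)-u(y)\ge-\xi^{\mathrm T}d$, we have $p\ge[\Phi(y)-\Phi(x)]^{\mathrm T}d\ge m\|d\|^2$. Further, $s-p=u_0(y)-u_0(x)-u_0'(x;d)$ lies in $[0,2G\|d\|]$.

(b) For $\lambda\in[0,1)$, convexity gives

$$u_0'(x+\lambda d;d)\le\frac{u(y)-u(x+\lambda d)}{1-\lambda}\le\xi^{\mathrm T}d.$$

Therefore $\phi'(\lambda)\le(L\lambda-m)\|d\|^2$, which proves the first claim. Inequality (3) follows from the convexity of $u$ and the Lipschitz continuity of $\nabla f$.

(c) At $x^0$, (3) with $\lambda=\lambda_0$ and (a) yield $\Delta\ge\lambda_0p/2$. Both claims now follow from (a). □

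The cocoercivity inequality (4) below is a standard property of forward–backward splitting (e.g., [BaC17]). We include its short proof.

LEMMA 3.2 (the convex case). *Let $f$ be convex, $\Phi=I$, and $\nu:=1-L/2>0$. Let $x^*$ be a minimizer of $T$ with $\|x^0-x^*\|\le R$. For any step lengths in $(0,1]$, the following hold.*

(a) $\nu\|d^{t+1}-d^t\|^2\le\ell_t(\|d^t\|^2-\|d^{t+1}\|^2)$.

(b) $p_t\ge\min\{E_t/2,\ E_t^2/(4R^2)\}$.

(c) *If $f$ is strongly convex with modulus $\mu$, then $p_t\ge2\mu E_t/5$.*

*Proof.* Take two points of $X$, and let $\tilde x,\tilde d,\tilde g$ be the differences between the points, their directions, and their gradients of $f$. The monotonicity of $\partial u$ gives $(\tilde d+\tilde g)^{\mathrm T}(\tilde x+\tilde d)\le0$. Since $f$ is convex, $\tilde g^{\mathrm T}\tilde x\ge\|\tilde g\|^2/L$ [Nes04, Thm. 2.1.5]. Hence,

$$-\tilde d^{\mathrm T}\tilde x\ge\|\tilde d\|^2+\tilde g^{\mathrm T}\tilde d+\frac{\|\tilde g\|^2}{L}\ge\frac{1+\nu}{2}\|\tilde d\|^2. \tag{4}$$

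For the points $x^{t+1}$ and $x^t$, this gives

$$\|d^{t+1}\|^2\le\|d^t\|^2-\Big(\frac{1+\nu}{\ell_t}-1\Big)\|d^{t+1}-d^t\|^2,$$

which implies (a). For $x^t$ and $x^*$, it gives

$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\ell_t(1+\nu-\ell_t)\|d^t\|^2,$$

so that $\|x^t-x^*\|\le R$ for all $t$.

Next, add the gradient inequality for $f$ at $x^t$ and the subgradient inequality for $u$ at $y^t$, both evaluated at $x^*$. Allowing $\mu=0$, we obtain

$$E_t\le p_t+\|d^t\|\,\|x^t-x^*\|-\tfrac\mu2\|x^t-x^*\|^2.$$

Since $\|d^t\|^2\le p_t$, it follows that $E_t\le p_t+R\sqrt{p_t}$, which proves (b). If $\mu>0$, then $E_t\le(1+1/(2\mu))p_t$, and (c) follows from $\mu\le L<2$. □

*Remark* 3.1. Under Rule A′ the steps are bounded away from zero [Pat98, Eq. (24)], so $\sum_t\|d^t\|^2\le C\Delta$. In the setting of Lemma 3.2, (3) also gives $E_{t+1}\le E_t-\nu\ell_tp_t$. These facts yield the third column of Table 1. □

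**3.2. Step length rules.** The classical rules can return arbitrarily short steps, because the slope at $x$ may persist only up to a nearby kink. A short step, however, reduces the slope along the old direction by a fixed factor. The slope can recover only through a change of direction.

LEMMA 3.3 (slope recursion). *Under Rule A or W,*

$$s_{t+1}\le(\theta+C\ell_t)s_t+2G\|d^{t+1}-d^t\|. \tag{5}$$

*Consequently, whenever $d^N\ne0$,*

$$(1-\theta)N\le\log\frac{s_0}{s_N}+C\sum_{t<N}\ell_t+2G\sum_{t<N}\frac{\|d^{t+1}-d^t\|}{s_t}. \tag{6}$$

*Proof.* We suppress the index $t$ and mark the next iteration by a plus sign. We first show that

$$-\phi'(\ell)\le(\theta+C\ell)s. \tag{7}$$

The function $\phi(\lambda)+L\lambda^2\|d\|^2/2$ is convex. Therefore,

$$-\phi'(\ell)\le s+L\ell\|d\|^2\qquad\text{and}\qquad-\phi'(\ell)\le\frac{\phi(0)-\phi(\ell)}{\ell}+\frac L2\ell\|d\|^2. \tag{8}$$

Recall that $\|d\|^2\le s/m$. If $\ell>\beta\lambda_0$, then the first inequality in (8) implies (7).

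Let $\ell\le\beta\lambda_0$. Under Rule W, (7) follows from (2). Under Rule A, the step $\ell/\beta\le\lambda_0$ was rejected. By Lemma 3.1(b),

$$\phi(0)-\phi(\ell)\le\phi(0)-\phi(\ell/\beta)<\theta\ell s,$$

and the second inequality in (8) implies (7).

Now let $\tilde d:=d^+-d$. The Lipschitz continuity of $x\mapsto y$ gives

$$\|\tilde d\|\le C\ell\|d\|. \tag{9}$$

Since $u_0'(x^+;\cdot)$ is Lipschitz continuous with modulus $G$,

$$s^+\le-\phi'(\ell)-\nabla f(x^+)^{\mathrm T}\tilde d+G\|\tilde d\|. \tag{10}$$

Write $\xi=\xi_0+\xi_X$, with $\xi_0\in\partial u_0(y)$ and $\xi_X$ normal to $X$ at $y$. From $\tilde d=(y^+-y)+\ell(x-y)$ we see that $\xi_X^{\mathrm T}\tilde d\le0$. Thus, by $[\mathrm{GE}_\Phi]$ and (9),

$$-\nabla f(x^+)^{\mathrm T}\tilde d\le\big(G+(M+L)\|d\|\big)\|\tilde d\|\le G\|\tilde d\|+C\ell s.$$

Inserting this estimate and (7) into (10) proves (5). To obtain (6), divide (5) by $s_t$, use $\log r\le r-1$, and sum. □

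## 4. Convergence results.

**4.1. The nonconvex case.**

THEOREM 4.1 (stationarity). *Let Rule W, or Rule A with $\alpha<\beta$, be used. If $\|d^t\|>\varepsilon>0$ for $t=0,\dots,N$, then*

$$N\le C\Big(\frac{\Delta}{\varepsilon^2}+\frac{G\Delta}{\varepsilon^3}\Big).$$

*Proof.* By (1) and Lemma 3.1(a), $\sum_{t<N}\ell_t\le\Delta/(\alpha m\varepsilon^2)$. By (9), $\|d^{t+1}-d^t\|/s_t\le C\ell_t/\varepsilon$. The two sums in (6) therefore satisfy the desired bound.

Lemma 3.1(c) gives $\varepsilon\le C\sqrt\Delta$, and then

$$\log\frac{s_0}{s_N}\le\frac{s_0}{m\varepsilon^2}\le C\,\frac{\Delta+G\sqrt\Delta}{\varepsilon^2}\le C\Big(\frac{\Delta}{\varepsilon^2}+\frac{G\Delta}{\varepsilon^3}\Big).\qquad□$$

**4.2. The convex case.** By Lemma 3.2(a), every change of direction now shortens the direction. This allows a better estimate of the last sum in (6) than (9) provides.

THEOREM 4.2 (objective values). *Let $f$ be convex, $\Phi=I$, and $L<2$, and let $T$ have a minimizer within distance $R$ of $x^0$. Let Rule W, or Rule A with $\alpha<\beta$, be used. Suppose that $E_N>\varepsilon>0$.*

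(a) *If $\varepsilon\le R^2$, then*

$$N\le C\Big(\log\frac\Delta\varepsilon+\frac{R^2}{\varepsilon}+\frac{GR^2}{\varepsilon^{3/2}}\Big).$$

(b) *If $f$ is strongly convex with modulus $\mu$, then*

$$N\le\frac C\mu\Big(1+\log\frac\Delta\varepsilon+\frac{G}{\sqrt\varepsilon}\Big).$$

*Proof.* Define $\sigma(E):=\min\{E/2,E^2/(4R^2)\}$ in case (a), and $\sigma(E):=2\mu E/5$ in case (b). By Lemmas 3.1(a) and 3.2,

$$s_t\ge\max\{\|d^t\|^2,\sigma(E_t)\}. \tag{11}$$

Let $\varepsilon_j:=2^j\varepsilon$ and $\sigma_j:=\sigma(\varepsilon_j)$. Partition the indices $t<N$ into the blocks

$$I_j:=\{t<N\mid\varepsilon_j<E_t\le2\varepsilon_j\},\qquad 0\le j\le J:=\lfloor\log_2(\Delta/\varepsilon)\rfloor.$$

Since $\{E_t\}$ decreases, (1) gives

$$\sum_{t\in I_j}\ell_ts_t\le\frac{2\varepsilon_j}{\alpha},\qquad\text{and hence}\qquad\sum_{t\in I_j}\ell_t\le\frac{2\varepsilon_j}{\alpha\sigma_j}. \tag{12}$$

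By Lemma 3.2(a), the sequence $\{\|d^t\|^2\}$ is nonincreasing. The same lemma and (11) yield

$$\nu\sum_{t\in I_j}\frac{\|d^{t+1}-d^t\|^2}{\ell_ts_t^3}\le\sum_{t\in I_j}\frac{\|d^t\|^2-\|d^{t+1}\|^2}{\max\{\|d^t\|^2,\sigma_j\}^3}\le\int_0^\infty\frac{dr}{\max\{r,\sigma_j\}^3}=\frac{3}{2\sigma_j^2}.$$

Combining this with (12) through the Cauchy–Schwarz inequality, we obtain

$$\sum_{t\in I_j}\frac{\|d^{t+1}-d^t\|}{s_t}\le C\,\frac{\sqrt{\varepsilon_j}}{\sigma_j}. \tag{13}$$

For the logarithm in (6), we have $\log(\varepsilon/s_N)\le\varepsilon/\sigma_0$. Lemma 3.1(c) and $\Delta>\varepsilon$ also give

$$\log(s_0/\varepsilon)\le C+\log(\Delta/\varepsilon)+G/\sqrt\varepsilon.$$

Thus (6), (12), and (13) imply

$$N\le C\Big(1+\log\frac\Delta\varepsilon+\frac G{\sqrt\varepsilon}+\sum_{j=0}^J\frac{\varepsilon_j+G\sqrt{\varepsilon_j}}{\sigma_j}\Big).$$

In case (a), insert $1/\sigma_j\le2/\varepsilon_j+4R^2/\varepsilon_j^2$, sum the geometric series, and use $\varepsilon\le R^2$. In case (b), insert $1/\sigma_j=5/(2\mu\varepsilon_j)$ and use $\mu<2$. □

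## 5. Sharpness of the convergence analysis.

In this section, $\alpha,\beta\in(0,1)$ and $\theta\in(\alpha,1)$ are arbitrary, and $c>0$ depends only on $\alpha$ and $\beta$. Except in Example 5.1, $\Phi=I$.

We prescribe the iterates and then fit a function to them, as is done for smooth problems in [CGT10, THG17]. The use of one new coordinate per iteration is likewise classical [Nes04]. In our construction, the new coordinate crosses a kink at the very beginning of the step. It thereby raises the slope while contributing almost nothing to the decrease.

LEMMA 5.1 (forcing a step). *Let $T$ be convex and $d\neq0$, and let* (1) *hold with equality at a power $\ell<1$ of $\beta$. Then Rule A returns $\ell$, and $\ell$ is admissible in Rule W.*

*Proof.* The convex function $\phi(\lambda)-\phi(0)+\alpha\lambda s$ vanishes at $0$ and $\ell$, and has a negative derivative at $0$. It is therefore positive beyond $\ell$, and $\phi'(\ell)\ge-\alpha s\ge-\theta s$. □

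**5.1. A family of slow trajectories.** Write $x=(v,z)\in\Re\times\Re^N$, and let $e_0,\dots,e_{N-1}$ be the unit vectors of $\Re^N$. Let $u$ be either of

$$u_\infty(x):=G\max\{0,z_0,\dots,z_{N-1}\},\qquad u_1(x):=G\sum_j\max\{0,z_j\}.$$

The function $u_\infty$ has Lipschitz modulus $G$, and it is the one that establishes sharpness. The role of $u_1$ is explained in Remark 5.1.

Fix a power $\ell\le1-\alpha$ of $\beta$, a number $a>0$, and numbers $a_t\in[a,2a]$ for $t<N$. Put

$$\rho_-:=\frac{(1-\alpha)a^2}{4\alpha G},\qquad\rho_+:=\frac{8a^2}{\alpha G},$$

and assume that $\rho_+\le a$. Given $\rho\in[\rho_-,\rho_+]^N$ and a small $\omega>0$, start from $v^0:=0$ and $z_j^0:=2^{-j}\omega$. For $t<N$, define

$$g^t:=(-a_t,\rho_te_t),\quad \xi^t:=\Big(0,\sum_{j>t}z_j^te_j\Big),\quad d^t:=-g^t-\xi^t,\quad x^{t+1}:=x^t+\ell d^t. \tag{14}$$

Note that $a^2\le\|g^t\|^2\le5a^2$. Below, $O(\omega)$ terms are uniform in $\rho$, with all other data held fixed.

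If $\omega<\ell\rho_-$, then $z_j^t<0$ for $j<t$, while $z_j^t=(1-\ell)^t2^{-j}\omega$ for $j\ge t$. Set $H_t:=u(\xi^t)$ and $\eta_t:=u(x^t)-H_t$. For both choices of $u$,

$$u(x^t+\lambda d^t)=(1-\lambda)H_t\quad(\ell\le\lambda\le1),\qquad\eta_t\ge Gz_t^t/2>0. \tag{15}$$

LEMMA 5.2 (tuning the slopes). *Suppose that, for each small $\omega$, we are given functions $f_\rho$, $\rho\in[\rho_-,\rho_+]^N$, such that $f_\rho(x)$ is continuous in $(\rho,x)$, $\nabla f_\rho$ is Lipschitz continuous with modulus $1$, and $\nabla f_\rho(x^t)=g^t$ for $t<N$. Then, for every sufficiently small $\omega$, there is a $\rho$ such that, with $f:=f_\rho$ and for all $t<N$, $d^t$ is the search direction at $x^t$ and* (1) *holds with equality at $\ell$.*

*Proof.* The $z$-coordinates of $y^t:=x^t+d^t$ are negative for $j\le t$ and zero for $j>t$. Hence $\xi^t\in\partial u(y^t)$ when $2\omega\le G$, so $y^t$ solves $[\mathrm{GE}_\Phi]$ for every $\rho$.

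Since $g^t$ is orthogonal to $\xi^t$ and $u'(x^t;d^t)=-G\rho_t+O(\omega)$, we have

$$s_t=\|g^t\|^2+G\rho_t+O(\omega). \tag{16}$$

Both $u(x^t)$ and $u(x^{t+1})$ are $O(\omega)$. By Taylor's formula, there is a number $\vartheta_t$ with $|\vartheta_t|\le\ell/2$ such that

$$F_t(\rho):=\alpha s_t-\frac{T(x^t)-T(x^{t+1})}{\ell}=\alpha G\rho_t-(1-\alpha+\vartheta_t)\|g^t\|^2+O(\omega).$$

The subtracted term on the right lies between $(1-\alpha)a^2/2$ and $15a^2/2$. For small $\omega$, the continuous function $F_t$ is thus negative on the face $\rho_t=\rho_-$ of the box and positive on the face $\rho_t=\rho_+$. By the Poincaré–Miranda theorem [Mir40], continuous functions with these signs on opposite faces have a common zero. □

**5.2. Matching lower bounds.**

THEOREM 5.3 (sharpness of Theorem 4.1). *Let $G,\Delta>0$, and let $u$ be of the form $u_\infty$ or $u_1$. For every sufficiently small $\varepsilon>0$, there are a dimension, a function $f$ with $L=1$, and a point $x^0$ with $T(x^0)-T^*\le\Delta$ such that Rule A gives*

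$$\|d^t\|>\varepsilon\qquad\text{for all }t\le cG\Delta/\varepsilon^3.$$

*These steps are also admissible in Rule W.*

*Proof.* Take $a_t:=a:=\varepsilon$. Let $\ell$ be the smallest power of $\beta$ with $\ell\ge400a/(\alpha G)$, and put

$$N:=\lfloor\Delta/(2\ell a^2)\rfloor,\qquad h:=\ell a.$$

Then $\rho_+\le h/50$. For small $\varepsilon$, we also have $\ell\le1-\alpha$, $\beta(1+\rho_+/G)<1$, and $N>cG\Delta/\varepsilon^3$.

Let $\chi(r):=\cos^2(\pi r)$ for $|r|\le1/2$ and $\chi(r):=0$ otherwise. Define

$$f_\rho(v,z):=-av+\tfrac14\max\{0,v-Nh-a\}^2+\sum_{j<N}\rho_jh\,\chi\Big(\frac vh-j\Big)\sin\frac{z_j-z_j^j}{h}.$$

At most one term of the sum is nonzero at any point. The sum has a Lipschitz continuous gradient, and its Hessian, where it exists, has norm at most $(2\pi^2+\pi)\rho_+/h<1/2$. Thus $\nabla f_\rho$ has modulus $1$. Since $v^t=th$, we have $\nabla f_\rho(x^t)=g^t$. Choose $\rho$ by Lemma 5.2.

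We must check that the trial steps $\lambda\in[\ell/\beta,1]$ are rejected. Let

$$Q_t(\lambda):=[T(x^t)-T(x^t+\lambda d^t)]/\lambda.$$

The quadratic term of $f$ vanishes on $[x^t,y^t]$, and the sum vanishes at $x^t$ and $x^{t+1}$. By (15),

$$\alpha s_t=Q_t(\ell)=a^2+H_t+\eta_t/\ell.$$

At $x^t+\lambda d^t$, only a term with $j>t$ can be nonzero. Both $z_j$ and $z_j^j$ then lie in $[0,z_j^t]$, so this term has magnitude at most $\rho_+z_j^t\le\rho_+\eta_t/G$. Therefore,

$$Q_t(\lambda)\le a^2+H_t+\beta(1+\rho_+/G)\,\eta_t/\ell<\alpha s_t.$$

Rule A consequently generates (14), and $\|d^t\|>a=\varepsilon$ for $t<N$.

Moreover, $T'(x^{t+1};d^t)=-a^2+O(\omega)$ and $\alpha s_t=a^2+O(\omega)$, so (2) holds for small $\omega$. Finally,

$$T(x^0)-T^*\le(N\ell+2)a^2+\rho_+h+O(\omega)\le\Delta/2+3\varepsilon^2\le\Delta.\qquad□$$

THEOREM 5.4 (sharpness of Theorem 4.2). *Let $G>0$, and let $u$ be of the form $u_\infty$ or $u_1$ on $\Re^{2K+1}$.*

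(a) *Let $0<\mu\le\beta/320$ and $K\ge1/(40(1-\alpha)\mu)$. There are a $\mu$-strongly convex $f$ with $L=1$ and a point $x^0$ such that Rule A gives*

$$c\Big(\frac G{\mu K}\Big)^2\le E_K\le E_0\le\Big(\frac G{\mu K}\Big)^2.$$

(b) *Let $R>0$. For every sufficiently large $K$, there are a convex $f$ with $L=1$ and a point $x^0$ within distance $R$ of a minimizer such that Rule A gives*

$$c\Big(\frac{GR^2}K\Big)^{2/3}\le E_K\le E_0\le\Big(\frac{GR^2}K\Big)^{2/3}.$$

*In both cases, the first $K$ steps are also admissible in Rule W.*

*Proof.*

(a) Let $N:=2K$, and let $\ell$ be the largest power of $\beta$ with $\tau:=N\ell\le1/(20\mu)$. The hypotheses give $\ell\le1-\alpha$ and $\tau>\beta/(20\mu)\ge16$. Take

$$a:=\frac{\alpha G\sqrt\tau}{64N},\qquad a_t:=a\Big(2-\frac tN\Big),\qquad\text{so that}\quad\rho_+=\frac{a\sqrt\tau}{8N}\le a.$$

To fit a function to (14), define

$$\hat g^t:=g^t-\mu x^t,\qquad\hat x^t:=x^t-2\hat g^t,$$

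$$b^t:=\hat g^{t+1}-\hat g^t=(a/N,\ \rho_{t+1}e_{t+1}-\rho_te_t)-\mu\ell d^t.$$

We claim that, for small $\omega$ and all $\rho$,

$$(b^t)^{\mathrm T}(\hat x^{r+1}-\hat x^r)=\ell(b^t)^{\mathrm T}d^r-2(b^t)^{\mathrm T}b^r>0,\qquad0\le t,r\le N-2. \tag{17}$$

By compactness, it suffices to verify this at $\omega=0$, where $d^r=(a_r,-\rho_re_r)$. There,

$$(b^t)^{\mathrm T}d^r\ge\frac{a^2}N-\rho_+^2-5\mu\ell a^2\ge\frac{a^2}{2N},$$

$$\|b^t\|\le\frac aN\Big(1+\frac{\sqrt{2\tau}}8+\frac{\sqrt5}{20}\Big)<\frac{a\sqrt\tau}{2N}.$$

Since $\ell=\tau/N$, these estimates prove (17).

Let $A_t$, $t<N$, be the affine functions with gradients $\hat g^t$ determined by $A_0(0)=0$ and $A_{t+1}(\hat x^t)=A_t(\hat x^t)$. By (17), the difference

$$A_{t+1}(\hat x^r)-A_t(\hat x^r)=(b^t)^{\mathrm T}(\hat x^r-\hat x^t)$$

is positive for $t<r$ and nonpositive for $t\ge r$. Thus $P:=\max_tA_t$ satisfies $\hat g^r\in\partial P(\hat x^r)$. Define

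$$f_\rho(x):=\tfrac\mu2\|x\|^2+\min_{\hat x}\big\{P(\hat x)+\tfrac14\|x-\hat x\|^2\big\}.$$

The second term is a Moreau envelope. It is convex, its gradient has modulus $1/2$, and it is continuous in $(\rho,x)$. At $x^t$ the minimum is attained at $\hat x^t$, so $\nabla f_\rho(x^t)=\mu x^t+\hat g^t=g^t$.

By Lemmas 5.2 and 5.1, there is a $\rho$ for which Rule A generates (14), with steps admissible in Rule W. Since $s_t\ge a^2$,

$$E_K\ge T(x^K)-T(x^N)\ge K\alpha\ell a^2=\frac{\alpha^3G^2\tau^2}{2^{15}K^2}\ge c\Big(\frac G{\mu K}\Big)^2.$$

For small $\omega$, (16) gives $s_0\le14a^2/\alpha$. Lemma 3.2(c) then yields $E_0\le35a^2/(\alpha\mu)\le(G/(\mu K))^2$.

(b) In the problem just constructed, $\nabla f(y^0)+\xi^0\in\partial T(y^0)$ has norm at most $2\|d^0\|$. By strong convexity, for small $\omega$,

$$\|x^0-x^*\|\le\|d^0\|+\frac{2\|d^0\|}{\mu}\le\frac{7a}\mu\le\frac G{K\mu^{3/2}}.$$

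Choose $\mu:=(G/(RK))^{2/3}$. The last bound then equals $R$, and the hypotheses of (a) hold for large $K$. Substitution in (a) gives the result. □

*Remark* 5.1. The function $u_1$ differs from $(G/2)\|z\|_1$ by a linear term. Moving that term into $f$ changes neither $T$ nor the directions. The same slow behavior therefore occurs for $\ell_1$ regularization with a fixed weight, although the Lipschitz modulus of $u_1$ grows with the dimension. □

**5.3. Sublinear convergence in a fixed dimension.** The preceding problems change with the number of iterations, which leaves open whether each individual strongly convex problem is eventually solved at a linear rate. We show that it need not be, by reusing the coordinates cyclically.

THEOREM 5.5 (loss of linear convergence). *Let $k:=\lceil3/(\alpha\beta)\rceil$ and $q\in(0,1]$. On $\Re\times\Re^k$, let $u(w,z):=\max\{0,z_0,\dots,z_{k-1}\}$. There is a strongly convex $f$, with $\mu=1/2$ and $L=3/2$, such that $T$ is minimized at the origin and the following hold.*

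(a) *From a suitable starting point, Rule A gives $E_t=\Theta(t^{-2/q})$, with steps that are also admissible in Rule W.*

(b) *From every starting point, the unit step iteration converges at least Q-quadratically. If $\alpha\le1/4$, then Rule A′ always returns the unit step.*

(c) *$\nabla^2f(0)=I$, and $f$ is twice continuously differentiable if $q<1$.*

*Proof.* Fix a $C^\infty$ function $\chi$ on $\Re^{k+1}$ that equals $1$ near the origin and is supported in the open ball of radius $1/2$. There is a constant $C_\chi$ such that, for every vector $b$ and every $h>0$, the function $x\mapsto\chi(x/h)b^{\mathrm T}x$ has gradient bounded by $C_\chi\|b\|$ and Hessian bounded by $C_\chi\|b\|/h$. Put $\kappa:=4kC_\chi/\beta$.

*The step lengths.* Starting from a small $w_0>0$, let $\ell_t$ be the largest power of $\beta$ not exceeding $\kappa w_t^q$, and set

$$h_t:=\ell_tw_t,\qquad w_{t+1}:=w_t-h_t.$$

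The differences $w_{t+1}^{-q}-w_t^{-q}$ lie between two positive constants, so $w_t=\Theta(t^{-1/q})$. The sequences $\{\ell_t\}$ and $\{h_t\}$ are nonincreasing.

For $j\le k$ we have $w_{t+j}\ge(1-\ell_0)^kw_t$, and hence $\ell_{t+j}\ge\beta\ell_t$ if $w_0$ is small. For small $w_0$, therefore,

$$w_t-w_{t+k}\ge\big[1+(k-1)\beta(1-\ell_0)^k\big]h_t\ge k\beta h_t\ge3h_t/\alpha. \tag{18}$$

*The iterates.* Let $r_t\in(1,3/\alpha]$ be numbers to be chosen below. We set $x^t:=(w_t,w_t\zeta^t)$, with $\zeta^t\in\Re^k$ defined as follows. Initially, $\zeta_i^t:=w_i$ for $0\le t\le i<k$. For every $t$, with $i:=t\bmod k$,

$$\zeta_i^t=w_t,\qquad\zeta_i^{t+1}:=w_t-r_th_t,\qquad\zeta_i^{t+2}:=\dots:=\zeta_i^{t+k}:=w_{t+k}.$$

By (18), each coordinate of $\zeta^t$ is nonincreasing in $t$. Since the numbers $r_t$ exceed $1$, the largest coordinate of $\zeta^t$ is unique, has index $t\bmod k$, and equals $w_t$. At most two coordinates change in step $t$, each by at most $kh_t$.

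Let $d^t:=(x^{t+1}-x^t)/\ell_t$. Then

$$y^t:=x^t+d^t=\Big(0,\ \frac{w_{t+1}}{\ell_t}(\zeta^{t+1}-\zeta^t)\Big)\le0,\qquad\|y^t\|\le2kw_t^2. \tag{19}$$

*The function.* Define $f(x):=\frac12\|x\|^2-\psi(x)$, where

$$\psi(x):=\sum_{t\ge0}\chi\Big(\frac{x-x^t}{h_t}\Big)(y^t)^{\mathrm T}(x-x^t).$$

The supports of the terms are disjoint and accumulate only at the origin. On the support of term $t$, we have $\|x\|\ge w_t/2$ and, by (19),

$$\|\nabla\psi(x)\|\le2kC_\chi w_t^2,\qquad\|\nabla^2\psi(x)\|\le\frac{2kC_\chi w_t}{\ell_t}\le\tfrac12w_t^{1-q}.$$

Thus $\nabla\psi(x)=O(\|x\|^2)$, $\nabla^2\psi(0)=0$, and $\|\nabla^2\psi\|\le1/2$ everywhere. This proves (c), gives the stated moduli, and shows that $x^*=0$ and $T^*=0$.

Moreover, $\nabla f(x^t)=x^t-y^t$ and $0\in\partial u(y^t)$. Hence $d^t$ is the search direction at $x^t$.

*The line search.* Direct calculation gives

$$T(x^t)=\tfrac12\|x^t\|^2+w_t^2,\qquad s_t=\|d^t\|^2+w_t^2+r_tw_tw_{t+1}.$$

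The $z$-parts of $x^t$ and $d^t$ are $O(w_t^2)$. Consequently, uniformly in $t$ and in the numbers $r_j$,

$$\frac1{w_t^2}\Big(\alpha s_t-\frac{T(x^t)-T(x^{t+1})}{\ell_t}\Big)=\alpha(2+r_t)-3+O(\ell_t+w_t^2).$$

The left-hand side does not depend on $r_j$ for $j>t$, and it extends continuously to $r_t\in[1,3/\alpha]$. For small $w_0$, it is negative at $r_t=1$ and positive at $r_t=3/\alpha$. We may therefore choose $r_0,r_1,\dots$ successively so that it vanishes. Lemma 5.1 now shows that Rule A generates $\{x^t\}$, with steps admissible in Rule W. Since $E_t=\Theta(w_t^2)$, (a) follows.

Finally, the unit step maps $x$ to $y=[I+\partial u]^{-1}(\nabla\psi(x))$. This resolvent is nonexpansive and fixes the origin. Hence $\|y\|\le\|\nabla\psi(x)\|$, which is both at most $\|x\|/2$ and $O(\|x\|^2)$. By (3), $T(y)-T(x)\le-\|d\|^2/4$, so Rule A′ accepts this step when $\alpha\le1/4$. This proves (b). □

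*Remark* 5.2. For $q=1$, a single problem attains the rate of Theorem 4.2(b). For $q<1$, the function $f$ is in $C^2$ and $\Phi$ is its Hessian at the solution, which is the most favorable case of the linear convergence theorem [Pat98, Thm. 4.6]. That theorem therefore does not extend to the classical rules. □

*Remark* 5.3. The lower bounds for Rule W apply to a standard implementation. The bracketing procedure of [LeO13] starts from the unit step, halves it while (1) fails, and stops when both tests hold. With $\beta=1/2$ and the one-sided curvature test (2), it returns exactly the steps constructed in Theorems 5.3–5.5. □

**5.4. Concluding remarks.** The framework of [Pat98] also permits iteration dependent mappings $\Phi^t$. Uniform bounds on their moduli do not suffice for a uniform iteration bound under the classical rules.

*Example* 5.1. Let $n=2$, $f=0$, and $u=\|\cdot\|_\infty$. Fix $\kappa\in(0,1]$ with $\alpha':=\alpha-\kappa(1-\alpha)>0$. Suppose that both coordinates of $x$ exceed $3$ and that $h:=x_i-x_j\in(0,\alpha'\beta)$. Write $h/\alpha'=\gamma\ell$, where $\gamma\in(\beta,1]$ and $\ell$ is a power of $\beta$. Put

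$$b:=e_i+\kappa(1,1)^{\mathrm T},\qquad\Phi^t:=\frac1\gamma\Big(I-\frac{bb^{\mathrm T}}{\|b\|^2}+\frac{e_je_j^{\mathrm T}}\kappa\Big).$$

This matrix is positive definite, with eigenvalue bounds depending only on $\kappa$ and $\beta$. The search direction is $d=-\gamma b$, since $\Phi^td=-e_j$ and $\partial u(x+d)=\{e_j\}$. Further,

$$T(x)-T(x+\ell d)=h+\kappa\gamma\ell=\alpha\ell\gamma(1+\kappa)=\alpha\ell s.$$

By Lemma 5.1, Rule A returns $\ell$. The coordinates then exchange roles, and $h$ is multiplied by $1/\alpha'-1$. If we start from $(4+h,4)$ with $h$ sufficiently small, any prescribed number of iterations makes arbitrarily little progress, although $\|d^t\|>\beta$ throughout. □

For a fixed mapping, the substitution made in Rule A′ improves the dimension-free worst-case order in each of the three classes of Table 1. Our examples use specially chosen functions and starting points, and we do not claim that their behavior is typical. We have not determined the sharp convex and nonconvex rates in a fixed dimension, or the least dimension in which linear convergence can fail.
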